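# The Cube-Root Limit of State-Dependent Bootstrapped Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped reward shaping (BSRS) shapes rewards with a multiple $\eta$ of the agent's own value estimate. Its authors propose giving each state its own multiple $\eta(s)$. We determine how much this can accelerate exact tabular BSRS on $n$ states, up to a factor of order $(\log n)^{1/3}$. We consider time-independent scales and MDPs whose optimal policy is unique and has no self-transitions, and we measure speed by the asymptotic rate at the fixed point. A constant scale gains less than a factor of $2$ over value iteration. State-dependent scales gain at most $3n^{1/3}$, and for long horizons we construct one-action MDPs in which they gain at least a constant times $(n/\log n)^{1/3}$. As a by-product, the smallest eigenvalue spread of a nonnegative $n\times n$ matrix with spectral radius one and a zero diagonal entry is $n^{-1/3+o(1)}$.

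## 1 Introduction

Potential-based reward shaping changes the reward of a reinforcement learning (RL) problem without changing its optimal policy (Ng, Harada, and Russell 1999). Its benefit depends on the potential, which is usually designed by hand. Adamczyk et al. (2025) avoid this design step with BSRS, whose potential is the current value estimate multiplied by a "shape-scale" $\eta$.

Their convergence theorem covers $-1<\eta<(1-\gamma)/(1+\gamma)$, where $\gamma$ is the discount factor. Their tabular experiment goes beyond this range and saves about 20% of the iterations. They suggest that a state-dependent scale $\eta(s)$ could do more. This replaces one parameter by $n$ parameters, as many as the iteration has eigenvalues, so one might hope for an arbitrarily fast rate.

We ask what the best choice of $\eta(s)$ can achieve on the most favorable MDP. One gain is classical: a state that often transitions to itself can take a proportionally larger step. Once this is accounted for, the remaining gain is at most a factor of $2$ for reversible chains and for four-neighbor grid-worlds. In general the gain is unbounded, and its growth exponent is exactly $1/3$.

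For exact tabular updates, time-independent scales and a unique optimal policy, our contributions are the following:

- We prove that no choice of $\eta(s)$ improves the asymptotic speed by more than $3n^{1/3}$ beyond the correction for self-transitions.
- We construct one-action MDPs without self-transitions whose speedup is at least of order $\min\{(n/\log n)^{1/3},\,1/(1-\gamma)\}$.
- We deduce the sharp exponent for the spread of a nonnegative matrix with a zero diagonal entry, improving the lower bound of order $n^{-1/2}$ of Drnovšek (2013).

## 2 Background

### 2.1 Reinforcement Learning

Consider a finite Markov decision process (MDP) with $n$ states, dynamics $p$, reward $r$ and discount $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$. The optimal value $V^*$ is the fixed point of
$$(TV)(s)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')\Big\}.$$
We assume throughout that the optimal policy is unique, and write $P$ for its transition matrix. "No self-transitions" means that $P_{ss}=0$ for every $s$.

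We write $\operatorname{spr}$ for the spectral radius and $\mathbf 1$ for the all-ones vector. A *Laplacian* is a real square matrix with nonpositive off-diagonal entries and zero row sums.

### 2.2 Bootstrapped Reward Shaping

Let $V^{(k)}(s)=\max_aQ^{(k)}(s,a)$ and $\Phi^{(k)}(s)=\eta(s)V^{(k)}(s)$, where $\eta(s)>-1$. State-dependent BSRS updates every pair by
$$Q^{(k+1)}(s,a)=r(s,a)-\Phi^{(k)}(s)+\gamma\sum_{s'}p(s'|s,a)\big[\Phi^{(k)}(s')+V^{(k)}(s')\big].$$
Put $\omega_s=1+\eta(s)$, $\Omega=\operatorname{diag}(\omega_s)$ and $W^{(k)}=\Omega V^{(k)}$. Maximizing over actions gives
$$W^{(k+1)}=W^{(k)}+\Omega\big(TW^{(k)}-W^{(k)}\big).$$
The only fixed point is $V^*$. Near it $T$ is affine, and each step multiplies the error by $I-B$, where
$$B=\Omega(I-\gamma P).$$
We define the **rate** and the **speedup** as
$$\varrho=\operatorname{spr}(I-B)\qquad\text{and}\qquad\frac{1-\varrho}{1-\gamma}.$$
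The fixed point is locally asymptotically stable exactly when $\varrho<1$. Unshaped value iteration has $\varrho=\gamma$ and speedup $1$.

To separate the effect of self-transitions, write $B=D(I-J)$ with $D=\operatorname{diag}(d_s)$ and
$$d_s=\omega_s(1-\gamma P_{ss}),\qquad J_{ss}=0,\qquad J_{ss'}=\frac{\gamma P_{ss'}}{1-\gamma P_{ss}}\quad(s'\ne s).$$
The classical Jacobi choice $d_s=1$ has rate $\varrho_J=\operatorname{spr}J\le\gamma$. Without self-transitions, $d_s=\omega_s$ and $\varrho_J=\gamma$.

## 3 Prior Work

A fixed potential is equivalent to an initialization (Wiewiora 2003), so it cannot change the asymptotic rate. Devlin and Kudenko (2012) studied potentials that vary over time. The BSRS operator and the proposal to let its scale depend on the state are due to Adamczyk et al. (2025).

For constant $\eta$, the recursion for $W$ is relaxed value iteration (Kushner and Kleinman 1971; Porteus and Totten 1978). Up to scaling, the operator is also Baird's advantage learning operator, as stated by Bellemare et al. (2016). Self-transition probabilities are used to enlarge the step in, for example, Kamanchi, Diddigi, and Bhatnagar (2020). Goyal and Grand-Clément (2023) give a hard MDP for first-order accelerations of value iteration. Our limit applies to every MDP with a unique optimal policy, even when the scales are tuned with full knowledge of it.

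For symmetric positive definite systems, Jacobi scaling has well-known optimality properties (Forsythe and Straus 1955). At the other extreme, a *complex* diagonal scaling can assign any spectrum to a matrix with nonzero principal minors (Friedland 1975). Our problem concerns positive scalings of nonsymmetric matrices.

The closest result we know is due to Drnovšek (2013). For a nonnegative matrix with spectral radius one and a zero diagonal entry, he proves that the *spread*, the largest distance between two eigenvalues, is at least of order $n^{-1/2}$. He also proves that it exceeds $1/2$ if there are only two distinct eigenvalues. The first bound corresponds to a speedup limit of $O(\sqrt n)$. This question is a finite-dimensional relative of the Huijsmans–de Pagter problem on positive operators with spectrum $\{1\}$ (see Zhang 1992), about which we make no claim.

Our construction uses three known ideas. These are the eigenvalue region of three-state chains (Dmitriev and Dynkin 1946), the sensitivity of bidiagonal matrices to perturbation (Trefethen and Embree 2005), and the rank-one eigenvalue shift of Brauer (1952).

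## 4 Theory

We state the main result first. We then give a matrix inequality for the upper bound and a matrix construction for the lower bound, and translate both to BSRS.

> **Theorem 1.**
>
> **(a)** Consider an MDP with $n$ states and a unique optimal policy, and any shape-scales with $\varrho<1$. For every $\tau>0$, at most $64n/(3\tau^3)$ states have $d_s\ge\tau$. Moreover,
> $$1-\varrho\le 3n^{1/3}(1-\varrho_J).$$
> In particular, without self-transitions the speedup is at most $\min\{3n^{1/3},H\}$.
>
> **(b)** There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and $\gamma\in(0,1)$, there are a one-action MDP with at most $n$ states and no self-transitions, and shape-scales $\eta(s)\ge0$, whose speedup is at least
> $$c\,\min\{(n/\log n)^{1/3},\,H\}.$$
> In this MDP, BSRS converges for every reward function and every initialization.

The first ingredient bounds the diagonal of a matrix by its eigenvalues, with no symmetry assumption.

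**Lemma 2.** *Let $B$ have nonpositive off-diagonal entries and nonnegative row sums, and let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. For every $\tau>0$,*
$$\#\{s:B_{ss}\ge\tau\}\le\frac{8}{3\tau^3}\sum_j|\lambda_j|^3 .$$

*Proof.* By scaling, take $\tau=1$. Write $B=D(I-J)$, where $d_s=B_{ss}\ge0$ and $J\ge0$ has zero diagonal and row sums at most $1$. Put $y_s=d_s/(1+d_s)$ and $Y=\operatorname{diag}(y_s)$. Since $I+B=(I+D)(I-YJ)$ and $\operatorname{tr}(YJ)=0$,
$$\log\det(I+B)=\sum_s\log(1+d_s)-\sum_{k\ge2}\frac{\operatorname{tr}[(YJ)^k]}{k}.$$
Expand each trace over closed walks, and apply $y_{s_1}\cdots y_{s_k}\le\frac1k\sum_iy_{s_i}^k$. This gives
$$\operatorname{tr}[(YJ)^k]\le\sum_sy_s^k\,(J^k)_{ss}\le\sum_sy_s^k .$$
We use this only for $k\ge3$. Because $\sum_{k\ge1}y_s^k/k=\log(1+d_s)$,
$$\log\det(I+B)\ge\sum_s\Big(y_s+\frac{y_s^2}2\Big)-\frac12\operatorname{tr}[(YJ)^2].$$
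Next, $\operatorname{tr}(B^2)=\sum_sd_s^2+\operatorname{tr}[(DJ)^2]$, and $\operatorname{tr}[(DJ)^2]\ge\operatorname{tr}[(YJ)^2]$. Using $d_s-y_s=d_sy_s$, we obtain
$$\log\det(I+B)-\operatorname{tr}B+\tfrac12\operatorname{tr}(B^2)\ \ge\ \tfrac12\sum_s(d_s-y_s)^2. \tag{1}$$
Each state with $d_s\ge1$ contributes at least $1/8$ to the right side. The left side equals
$$\operatorname{Re}\sum_j\int_0^{\lambda_j}\frac{w^2}{1+w}\,dw,$$
with integration along line segments. Gershgorin's theorem gives $\operatorname{Re}\lambda_j\ge0$, so $|1+w|\ge1$ on these segments. The left side is therefore at most $\frac13\sum_j|\lambda_j|^3$. ∎

The second ingredient shows that the exponent in Lemma 2 cannot be raised. It is proved in the Appendix.

**Proposition 3.** *For every sufficiently large integer $m$, there are a number $R_m=\Theta\big((m/\log m)^{1/3}\big)$ and a Laplacian $A$ of order at most $2m$ such that:*

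1. *all off-diagonal entries are negative, and $4<A_{ss}\le2R_m$ for every $s$;*
2. *the eigenvalue $0$ is simple, and every other eigenvalue is $5$ or $6$;*
3. *the probability vector $\xi$ with $\xi^\top A=0$ satisfies $\sum_s\xi_sA_{ss}\ge R_m/5$.*

The idea is as follows. A three-state cycle can have any eigenvalue in the sector $|\arg z|\le\pi/6$. We place $m$ eigenvalues in this sector so that, seen from outside it, their characteristic polynomial is almost $(z-1)^m$. The opening angle $\pi/3$ allows a fraction of about $R^{-3}$ of them to have modulus about $R$. Tiny couplings to a short directed path then move all $m$ eigenvalues exactly to $1$. Finally, a random restart corrects the signs of these couplings.

*Proof of Theorem 1(a).* If $\varrho<1$, every eigenvalue of $B$ has modulus below $2$. Lemma 2 gives the counting bound. Taking $\tau=d_{\max}=\max_sd_s$ gives $d_{\max}\le(64n/3)^{1/3}<3n^{1/3}$.

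Entrywise,
$$B^{-1}=(I-J)^{-1}D^{-1}\ge(I-J)^{-1}/d_{\max}\ge0.$$
By monotonicity of the Perron root, $B$ has a real eigenvalue in $(0,\,d_{\max}(1-\varrho_J)]$. Hence
$$1-\varrho\le d_{\max}(1-\varrho_J). \tag{2}$$
The bound by $H$ follows from $\varrho\ge0$. ∎

*Proof of Theorem 1(b).* Take $A$ and $R=R_m$ from Proposition 3. For $\sigma\in[0,1/4]$, let
$$B_\sigma=\sigma I+A/4,\qquad \omega_s=(B_\sigma)_{ss}\in(1,R].$$
The matrix $I-\Omega^{-1}B_\sigma$ has zero diagonal and positive off-diagonal entries. Let $\gamma_\sigma$ be its Perron root, $u>0$ its right Perron vector, and $U=\operatorname{diag}(u)$. Then
$$P=\gamma_\sigma^{-1}\,U^{-1}(I-\Omega^{-1}B_\sigma)U$$
is stochastic with zero diagonal, and $\Omega(I-\gamma_\sigma P)=U^{-1}B_\sigma U$. The iteration matrix therefore has eigenvalues $1-\sigma$, $-\frac14-\sigma$ and $-\frac12-\sigma$. Thus $\varrho=1-\sigma$.

We next compare $\sigma$ with $1-\gamma_\sigma$. The equation for $u$ reads
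$$(1-\gamma_\sigma)\,\omega_s=\sigma+\frac14\sum_{s'\ne s}|A_{ss'}|\Big(1-\frac{u_{s'}}{u_s}\Big). \tag{3}$$
At a state maximizing $u$, this gives $1-\gamma_\sigma\ge\sigma/R$. Since $\gamma_\sigma$ is continuous and $\gamma_0=1$, every discount with $H\ge4R$ equals $\gamma_\sigma$ for some $\sigma\in(0,1/4]$.

By $1-x\le-\log x$, the sum in (3) is at most $(A\log u)_s$. Average (3) against $\xi$ and use $\xi^\top A=0$ to get
$$1-\varrho=\sigma\ge(1-\gamma_\sigma)\sum_s\xi_s\omega_s\ge(1-\gamma_\sigma)\frac R{20}.$$
So the speedup is at least $R_m/20$ whenever $H\ge4R_m$.

Given $n$ and $\gamma$, choose the largest $m$ covered by Proposition 3 with $2m\le n$ and $4R_m\le H$. Maximality makes $R_m$ at least a constant times $\min\{(n/\log n)^{1/3},H\}$. If no such $m$ exists, this minimum is bounded by an absolute constant, and $\eta=0$ on a two-state cycle suffices. With one action the iteration is affine, so $\varrho<1$ implies global convergence for any reward. ∎

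**Remark 4 (Iteration counts).** For long horizons, the gain also holds at a fixed accuracy. Fix $m$ and let $\gamma\to1$. Then $\sigma\le R(1-\gamma)\to0$, and $U\to I$ if we normalize $\max_su_s=1$. The spectrum found above gives
$$(I-B_\sigma)^k=(1-\sigma)^k\,\mathbf 1\xi^\top+O(0.9^k),$$
uniformly in $\sigma$, with a constant depending on $m$. Reducing the worst-case sup-norm error of $W$ by a fixed factor $\delta\in(0,1)$ therefore takes $(1+o(1))\log(1/\delta)/\sigma$ steps. Unshaped value iteration takes $(1+o(1))H\log(1/\delta)$ steps.

### 4.1 When State Dependence Gains Little

The construction uses irreversible cycles of odd length. Both irreversibility and odd cycles are necessary.

**Proposition 5.** *If $\varrho<1$, then $1-\varrho<2(1-\varrho_J)$ in each of the following cases:*

1. *$\eta$ is constant and there are no self-transitions;*
2. *$P$ is reversible with respect to a positive distribution;*
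3. *the transitions of $P$ between distinct states form a bipartite graph, as in a four-neighbor grid-world.*

*Proof.* Since $\operatorname{spr}B<2$, by (2) it suffices to show $d_{\max}\le\operatorname{spr}B$. In the first case, every $d_s$ equals $\operatorname{tr}(B)/n$. In the second, $B$ is diagonally similar to a symmetric matrix. In the third, changing signs on one side of the bipartition makes $B$ diagonally similar to a nonnegative matrix. The diagonal entries of a symmetric or nonnegative matrix are at most its spectral radius. ∎

### 4.2 Interpretation as an Eigenvalue Problem

**Corollary 6.** *For $n\ge2$, let $\Delta_n$ be the infimum of the spread over nonnegative $n\times n$ matrices with spectral radius one and a zero diagonal entry. For an absolute constant $C$,*
$$\Big(\frac3{8n}\Big)^{1/3}\le\Delta_n\le C\Big(\frac{\log n}n\Big)^{1/3}.$$
*For large $n$, the upper bound is achieved by a stochastic matrix with three distinct eigenvalues.*

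*Proof.* For the lower bound, continuity lets us assume that the matrix $M$ is irreducible. A diagonal similarity then makes it stochastic. The eigenvalues of $I-M$ have modulus at most the spread of $M$, so the bound follows from Lemma 2 with $\tau=1$.

For the upper bound it suffices to treat large $n$. Take $m=\lfloor n/2\rfloor$ and $M=I-A/\max_sA_{ss}$, and pad with an identity block. This matrix is stochastic, has a zero diagonal entry, and has spread $6/\max_sA_{ss}\le30/R_m$. ∎

## 5 Discussion

For MDPs with a unique optimal policy and no self-transitions, the largest speedup from fixed state-dependent shape-scales is $n^{1/3+o(1)}$ at long horizons. Equivalently, a rate bounded away from one as the horizon grows requires $\Omega(H^3)$ states, and some such rate is attained with $O(H^3\log H)$ states. We have not closed this logarithmic gap.

The construction shows what is possible and is not a tuning method. Its constants are large, and its iteration matrix is far from normal, so errors may grow for a long time before they decay. The upper bounds are the practical part. In an exact four-neighbor grid-world, no rule for choosing fixed scales, including one based on visitation frequencies, gains more than a factor of two over the Jacobi choice. Scales that change during training, sampled updates and function approximation lie outside our results.

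## References

- Adamczyk, J.; Makarenko, V.; Tiomkin, S.; and Kulkarni, R. V. 2025. Bootstrapped reward shaping. *AAAI* 39(15), 15302–15310.
- Bellemare, M. G.; Ostrovski, G.; Guez, A.; Thomas, P. S.; and Munos, R. 2016. Increasing the action gap: New operators for reinforcement learning. *AAAI*.
- Brauer, A. 1952. Limits for the characteristic roots of a matrix IV. *Duke Math. J.* 19.
- Devlin, S.; and Kudenko, D. 2012. Dynamic potential-based reward shaping. *AAMAS*.
- Dmitriev, N.; and Dynkin, E. 1946. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10.
- Drnovšek, R. 2013. The spread of the spectrum of a nonnegative matrix with a zero diagonal element. *Linear Algebra Appl.* 439.
- Forsythe, G. E.; and Straus, E. G. 1955. On best conditioned matrices. *Proc. Amer. Math. Soc.* 6.
- Friedland, S. 1975. On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra Appl.* 12.
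- Goyal, V.; and Grand-Clément, J. 2023. A first-order approach to accelerated value iteration. *Operations Research* 71.
- Kamanchi, C.; Diddigi, R. B.; and Bhatnagar, S. 2020. Successive over-relaxation Q-learning. *IEEE Control Systems Letters* 4.
- Kushner, H. J.; and Kleinman, A. J. 1971. Accelerated procedures for the solution of discrete Markov control problems. *IEEE Trans. Automatic Control* 16.
- Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.
- Porteus, E. L.; and Totten, J. C. 1978. Accelerated computation of the expected discounted return in a Markov chain. *Operations Research* 26.
- Trefethen, L. N.; and Embree, M. 2005. *Spectra and Pseudospectra*. Princeton University Press.
- Wiewiora, E. 2003. Potential-based shaping and Q-value initialization are equivalent. *JAIR* 19.
- Zhang, X.-D. 1992. Some aspects of the spectral theory of positive operators. *Acta Appl. Math.* 27.

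## Appendix: Proofs

### Proof of Proposition 3

Throughout, $m$ is sufficiently large. Set
$$\ell=\lceil10^4\log m\rceil,\qquad\varepsilon=e^{-10\ell},\qquad R=R_m=\big(\coth(5\ell/m)\big)^{1/3}.$$
Then $R^3\sim m/(5\ell)$, so $R$ has the stated order and $R\le m^{1/3}$.

#### Step 1: Choosing the eigenvalues

Let $\Sigma=\{z\ne0:|\arg z|<\pi/6\}$. For $\nu>0$, define
$$b_\nu(z)=\frac{z^3-\nu^3}{z^3+\nu^3}.$$
This function has modulus below $1$ in $\Sigma$ and modulus $1$ on $\partial\Sigma$. Its only zero in $\Sigma$ is a simple zero at $\nu$.

We have $|b_1(z)|\ge|b_1(|z|)|$. For $x>1$,
$$b_1(x)=|b_1(1/x)|=\exp\big(-2\operatorname{artanh}(x^{-3})\big),$$
and $b_1(R)^m=\varepsilon$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$b_1(2R)^m\ge\varepsilon^{1/8},\qquad |b_1(x)|^m\le\varepsilon^{1.3}\quad\text{for }\frac{1.1}R\le x\le\frac R{1.1}. \tag{4}$$

Put $K=\lfloor\ell\log(R/1.1)\rfloor$ and $L=2K-1=O(\log^2m)$. Define
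$$x_i=e^{(K-i)/\ell}\quad(0\le i\le L+1),\qquad \beta=\prod_{i=0}^{L}b_{\sqrt{x_ix_{i+1}}},\qquad h=\frac{\varepsilon\beta}{b_1^m}.$$
All the $x_i$ lie in the interval in (4), and $\beta(1)\ne0$. For $t\in[1,2]$, consider the roots of $h=t$ in $\Sigma$.

*Number and location.* A root satisfies $|b_1|^m\le\varepsilon$, so its modulus lies in $[1/R,R]$. Let $\Gamma$ be the boundary of $\Sigma\cap\{|z|<2R\}$. By (4), $|h|\le\varepsilon^{7/8}$ on $\Gamma$. Rouché's theorem, applied to $tb_1^m-\varepsilon\beta$, shows that there are exactly $m$ roots $\lambda_1,\dots,\lambda_m$, counted with multiplicity. They are closed under conjugation.

On $\overline\Sigma$ we have $|b_1'(z)|\le6|z|^2/(1+|z|^6)\le6$. At a root, $1-|b_1|\ge1-e^{-10\ell/m}\ge6/m$. Hence every root is at distance at least $1/m$ from $\Gamma$.

*Real roots.* The sign of $\beta(x_i)$ is $(-1)^i$. Also, $|b_\nu(x)|=\tanh(\frac32|\log(x/\nu)|)$ for $x>0$. Since $-\log\tanh$ is convex,
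$$-\log|\beta(x_i)|\le-2\sum_{j\ge0}\log\tanh\frac{3(j+1/2)}{2\ell}\le-2\int_0^\infty\log\tanh\frac{3w}{2\ell}\,dw=\frac{\pi^2\ell}6<2\ell.$$
By (4), $\varepsilon|\beta(x_i)|\ge\varepsilon^{1.2}>2|b_1(x_i)|^m$. So $tb_1^m-\varepsilon\beta$ alternates in sign along the $x_i$, and the roots include real numbers
$$\mu_i\in(x_{i+1},x_i),\qquad 0\le i\le L.$$

*Choice of $t$.* The rational function $h$ has degree at most $6m$. The set where it is real therefore lies in a real algebraic curve of degree at most $12m$. All but finitely many horizontal and vertical lines meet this curve in at most $12m$ points, so its length in $\{|z|\le R\}$ is at most $48mR$. A change of variables along the curve gives
$$\int_1^2\sum_j\frac{dt}{|h'(\lambda_j(t))|}\le48mR.$$
Fix $t$ with $\sum_j1/|h'(\lambda_j)|\le50mR$. In particular, the roots are now distinct.

#### Step 2: Comparing characteristic polynomials

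Define
$$\Psi(z)=\frac{(z-1)^m}{\prod_j(z-\lambda_j)}=1+\sum_j\frac{r_j}{z-\lambda_j}.$$
We claim that
$$\sum_j|r_j|\le m^2, \tag{5}$$
$$|\Psi(z)-1|\le e^{-8\ell}\quad\text{for $z$ outside $\Gamma$ with }\operatorname{dist}(z,\Gamma)\ge1/m. \tag{6}$$

The function $(1-h/t)\Psi$ is analytic and zero-free on and inside $\Gamma$, so it has an analytic logarithm $\psi$ there. The function $\Psi$ has $m$ zeros and $m$ poles, all inside $\Gamma$. It therefore has an analytic logarithm on and outside $\Gamma$ that vanishes at infinity. For a suitable branch of $\psi$, the principal logarithm satisfies $\log(1-h/t)=\psi-\log\Psi$ on $\Gamma$. By Cauchy's formula,
$$\mathcal C(z)=\frac1{2\pi i}\oint_\Gamma\frac{\log(1-h(w)/t)}{w-z}\,dw$$
equals $\psi(z)$ inside $\Gamma$ and $\log\Psi(z)$ outside it.

The length of $\Gamma$ is at most $7R$, and the numerator has modulus at most $2\varepsilon^{7/8}$. At distance at least $1/m$ from $\Gamma$, it follows that $|\mathcal C(z)|\le m^2e^{-8.75\ell}$. This proves (6). Inside $\Gamma$ we have $\Psi=e^{\mathcal C}/(1-h/t)$, so
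$$|r_j|=\frac{t\,|e^{\mathcal C(\lambda_j)}|}{|h'(\lambda_j)|}\le\frac3{|h'(\lambda_j)|}.$$
The choice of $t$ now gives (5).

#### Step 3: An expansion with small coefficients

Let $q_0=1$ and $q_k(z)=\prod_{i=1}^k(1-z/\mu_i)$ for $1\le k\le L$. Put $k_0=\lceil\ell/10\rceil+1$. Since $x_{k_0}/R\to1/(1.1e^{0.1})>0.8$, we have $x_k\ge0.8R$ for $k\le k_0$.

We need two estimates. First, $\sum_{1\le i<k}1/\mu_i\le(\ell+1)/x_k$, so
$$|q_{k-1}(z)|\le e^{5\ell}\qquad\text{if }|z|\le4x_k. \tag{7}$$
Second,
$$|q_{k-1}(z)|\le m^{-20}\qquad\text{if }k\ge k_0,\quad|\arg z|\le\frac\pi5,\quad\frac{x_k}2\le|z|\le\frac{3x_k}2. \tag{8}$$
To prove (8), put $w=z/\mu_i$ for $1\le i<k$. Then $|w|\le1.5$ and $2\cos(\pi/5)>1.6$, so $|1-w|^2\le1-|w|/10$. Thus $|1-w|\le e^{-|w|/20}$. The last $\lceil\ell/10\rceil$ factors have $\mu_i\le1.25x_k$, and hence $|w|\ge0.4$. The product is therefore at most $e^{-\ell/500}\le m^{-20}$.

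Choose $\kappa\in[1.4,1.5]$ such that
$$\big||\lambda_j|-\kappa x_k\big|\ge\frac{x_k}{40mL}\qquad\text{for all $j$ and all }1\le k\le L. \tag{9}$$
This is possible because the excluded values have total length at most $1/20$.

Let $\mathcal N$ index the roots other than $\mu_1,\dots,\mu_L$. The root $\mu_0$ is among them. For $j\in\mathcal N$, define
$$k(j)=\max\{k\le L:|\lambda_j|<\kappa x_k\},\qquad c_j=r_j\,q_{k(j)}(\lambda_j).$$
Since $\kappa x_{k_0}>R$, we have $k(j)\ge k_0$. We also have $|\lambda_j|\ge x_{k(j)}/2$. This follows from maximality if $k(j)<L$, and from $x_L\le2/R$ otherwise. So (8) applies at $\lambda_j$ with $k=k(j)$. The last factor of $q_{k(j)}(\lambda_j)$ has modulus at most $3$, and (5) gives
$$|c_j|\le3m^{-18}. \tag{10}$$

There are unique real numbers $a_1,\dots,a_L$ such that
$$\Psi(z)=1+\sum_{j\in\mathcal N}\frac{c_j}{(z-\lambda_j)\,q_{k(j)}(z)}+\sum_{k=1}^L\frac{a_k}{q_k(z)}. \tag{11}$$
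Indeed, subtracting $1$ and the first sum from $\Psi$ leaves a real rational function that vanishes at infinity and has at most simple poles at $\mu_1,\dots,\mu_L$. The functions $1/q_k$ form a basis of that space.

Multiply (11) by $q_{k-1}$ and integrate over $|z|=\kappa x_k$. Apart from the $a_k$ term, each term is of one of two kinds:

- The constant, the $a_i$ terms with $i<k$, and the $c_j$ terms with $k(j)<k$ are analytic inside the circle.
- The $a_i$ terms with $i>k$ and the $c_j$ terms with $k(j)\ge k$ have all their poles inside the circle and are $O(|z|^{-2})$ at infinity.

Both kinds integrate to zero. Hence
$$a_k=-\frac1{2\pi i\,\mu_k}\oint_{|z|=\kappa x_k}(\Psi(z)-1)\,q_{k-1}(z)\,dz.$$

If $k<k_0$, the circle encloses every root, and we enlarge it to radius $3R\le4x_k$. By (6) and (7), the integrand is then at most $e^{-3\ell}$ in modulus.

If $k\ge k_0$, we split the circle in two. Where $|\arg z|>\pi/5$, the distance to $\overline\Sigma$ is at least $|z|\sin(\pi/30)\ge1/m$, so the same bound holds. Where $|\arg z|\le\pi/5$, (5) and (9) give $|\Psi-1|\le40m^3LR\le m^4$. By (8), the integrand there is at most $m^{-16}$.

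In both cases the radius is at most $5\mu_k$, so
$$|a_k|\le5m^{-16}. \tag{12}$$

#### Step 4: Building the matrix

*The path.* Let $S$ be the $L\times L$ upper bidiagonal matrix with $S_{kk}=\mu_k$ and $S_{k,k+1}=-\mu_k$. Then
$$\big[(zI-S)^{-1}\big]_{1k}=-\frac1{\mu_k\,q_k(z)}. \tag{13}$$

*The cycles.* For each real root $\lambda$ indexed by $\mathcal N$, take the Laplacian
$$\frac\lambda2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
whose eigenvalues are $0$ and $\lambda$. For each nonreal pair $x\pm iy$, take
$$\Big(\frac x3+\frac y{\sqrt3}\Big)(I-Z)+\Big(\frac x3-\frac y{\sqrt3}\Big)(I-Z^\top),$$
where $Z$ is the $3\times3$ cyclic permutation matrix. Its eigenvalues are $0$ and $x\pm iy$. It is a Laplacian because $|y|\le x/\sqrt3$ in $\Sigma$.

Let $N$ be the direct sum of these blocks. It is normal, so it has orthonormal eigenvectors $\phi_j$ with eigenvalues $\lambda_j$, for $j\in\mathcal N$. Each is supported on one block. Choose them real for real roots and conjugate for conjugate roots.

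*The couplings.* With $e_k$ the standard basis of $\mathbb R^L$, set
$$f=\sum_k\mu_ka_ke_k,\qquad X=m^9\sum_{j\in\mathcal N}c_j\,\mu_{k(j)}\,e_{k(j)}\phi_j^*,\qquad g=m^{-9}\sum_{j\in\mathcal N}\phi_j.$$
These are real. By (10) and (12), their entries have modulus at most $m^{-8}$. Define
$$G=\begin{pmatrix}S+fe_1^\top&X\\ ge_1^\top&N\end{pmatrix}.$$
The Schur complement and the matrix determinant lemma give
$$\frac{\det(zI-G)}{\det(zI-S)\det(zI-N)}=1-e_1^\top(zI-S)^{-1}\big[f+X(zI-N)^{-1}g\big].$$
By (11) and (13), the right side is $\Psi(z)$. The denominator on the left is a power of $z$ times $\prod_j(z-\lambda_j)$. Hence every eigenvalue of $G$ is $0$ or $1$.

*Row sums.* Append one state to each of $S\oplus N$ and $G$. Give it a zero row, and choose its column so that all row sums vanish. Call the results $A_0$ and $A_0+E$. Then:

- $A_0$ is a Laplacian, of order $n'$ between $m$ and $2m$, with diagonal entries at most $R$;
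- every entry of $E$ has modulus at most $m^{-6}$;
- $(A_0+E)\mathbf 1=0$, and the spectrum of $A_0+E$ is $\{0,1\}$.

*The restart.* Let $F$ be the two-state block of the root $\mu_0$, with indicator vector $\mathbf 1_F$. Define a probability vector $v$ and the final matrix by
$$v=\frac{\mathbf 1}{2n'}+\frac{\mathbf 1_F}4,\qquad A=A_0+E+5\,(I-\mathbf 1v^\top).$$

The row sums of $A$ vanish, and its off-diagonal entries are at most $m^{-6}-5/(2n')<0$. Its diagonal entries are at most $R+6\le2R$. They exceed $4$ outside $F$, and on $F$ they exceed $\mu_0/2>4$. This proves item 1.

On the quotient by the line spanned by $\mathbf 1$, the matrix $A$ acts as $A_0+E+5I$. So $0$ is a simple eigenvalue, and the others are $5$ and $6$. This proves item 2.

Finally, $A_0\mathbf 1_F=0$. The identity $\xi^\top A\mathbf 1_F=0$ therefore gives
$$\xi^\top\mathbf 1_F=v^\top\mathbf 1_F-\tfrac15\,\xi^\top E\mathbf 1_F\ge\tfrac12+\tfrac1{n'}-m^{-6}\ge\tfrac12 .$$
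Since $\mu_0>x_1\ge0.8R$, we conclude that $\sum_s\xi_sA_{ss}\ge\mu_0/4\ge R/5$. This proves item 3. ∎
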